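\documentclass{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\mathrm{pa}}
\title[Certifying Maximum Likelihood with Latent Root Variables]{The Sample Size Needed to Certify Maximum Likelihood\\ in Bayesian Networks with Latent Root Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Zaffalon and Antonucci bound the log-likelihood of a Bayesian network with latent roots by that of an \emph{empirical} network over the manifest variables. Parameters attaining the bound are certified to be optimal. We determine how much data this certificate can require when the model is correct. Let there be $n\geq4$ manifest variables with $D$ joint states, and let the generating tables be within a constant factor of uniform. For each fixed $n$ we prove that (i) on a simple chain the bound is eventually attained, yet at each sample size from order $D$ to order $D^{(n-1)/2}$, with high probability, all networks miss it by order $D$, whatever their latent state spaces; and that (ii) on every graph, either the probability of attaining the bound tends to zero or order $D^{(n-1)/2}$ observations suffice. For Boolean variables the worst-case sample size is $2^{\Theta(n^2)}$.
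\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
With latent variables, it is hard to tell whether the EM algorithm has found the global maximum of the likelihood of a Bayesian network. Zaffalon and Antonucci \cite{za}, extending \cite{zac}, give a certificate for networks whose latent variables are the roots. The log-likelihood never exceeds a number $\lambda^*$ available in closed form, and it equals $\lambda^*$ exactly when the data are \emph{compatible} with the network. As observed in \cite[Sect.~3]{zac}, compatibility may fail because the model is wrong, or merely because the sample is too small. We ask how large the sample must be.

Suppose that the $n$ manifest variables have $D$ joint states, of comparable probabilities. About $D\log D$ observations estimate each probability with small relative error, so one might expect this many to be enough. We show that, among the graphs on which the certificate works in the limit, the worst case is
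\[
\Theta\big(D^{(n-1)/2}\big)\quad\text{for each fixed $n\geq4$}\,,\qquad\qquad 2^{\Theta(n^2)}=D^{\Theta(\log D)}\quad\text{for Boolean variables}\,.
\]
The lower bound holds for all latent state spaces at once. It persists if we allow a tolerance of a small multiple of $D$ in the log-likelihood, and if we sharpen $\lambda^*$ by using every equality constraint of the model.

The closest earlier result is due to Evans \cite{evans}. By a first-order analysis at the uniform distribution, he shows that the margins of a network with unrestricted latent variables have the same dimension as the \emph{nested Markov model} \cite{rers}, so that the two differ only by inequalities. Later work studies when such inequalities are present \cite{evans2} and how to derive them \cite{nw,sachs}. To our knowledge, neither the sample size above nor the worst-case distance from the uniform distribution to a violated inequality was known. We obtain both. In relative error, the margins fill a ball of the nested Markov model with radius of order $D^{-(n-3)/4}$, and this order is optimal. Thus a model of full dimension can be far thinner than the sampling noise.

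Sect.~\ref{sec:bn} gives the definitions and disposes of the graphs on which the certificate fails in the limit. Sect.~\ref{sec:lower} proves the lower bound, by showing that the margins of a chain are very close to matrices of low rank. Sect.~\ref{sec:upper} proves the matching upper bound, by adding auxiliary components to the roots. We conclude in Sect.~\ref{sec:conc}.

\section{Compatibility and Equality Constraints}\label{sec:bn}
All variables are categorical. We write BN for Bayesian network, PMF for probability mass function and CPT for conditional probability table. Let $\G$ be a directed acyclic graph with latent roots and manifest internal nodes $Z_1,\ldots,Z_n$, numbered in a topological order and identified with $V=[n]:=\{1,\ldots,n\}$. Throughout, $n\geq4$. The variable $Z_v$ has $d_v\geq2$ states, and the set $\Omega$ of joint states has size $D=\prod_vd_v$. Let $\M$ be the set of marginal PMFs on $\Omega$ of all BNs on $\G$, with arbitrary finite latent state spaces.

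Write $\pa(v)$ for the manifest parents of $v$, and $\bar S$ for the union of $S\subseteq V$ and its manifest parents. A \emph{sink} of $S$ is an element with no child in $S$. Two manifest nodes are \emph{confounded} if they share a latent parent. The words \emph{connected} and \emph{component}, applied to $S$, refer to the graph of confounded pairs in $S$. The components of $V$ are the c-components.

For $v$ in the c-component $C$, let $W_v:=\bar C\cap[v-1]$. Every $P\in\M$ satisfies \cite{tian,zac}
\begin{equation}\label{eq:emp}
P(z)=\prod_{v\in V}P(z_v|z_{W_v})\,.
\end{equation}
Given $N$ observations with relative frequencies $\tilde P$, put $l(Q):=N\sum_z\tilde P(z)\log Q(z)$. The \emph{empirical} BN has CPTs $\tilde P(z_v|z_{W_v})$, joint PMF $\hat P$, and log-likelihood $\lambda^*:=l(\hat P)$. By \cite[Thm.~1]{za}, $l(Q)\leq\lambda^*$ for all $Q\in\M$. We call the data \emph{compatible with $\G$} if equality holds for some $Q\in\M$. When every state has been observed, this means that $\hat P\in\M$.

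Margins can obey equalities beyond Eq.~\eqref{eq:emp}. Call a set \emph{reachable} if it is obtained from $V$ by repeatedly deleting a sink or passing to a component. Let $\A_v$ average a function on $\Omega$ uniformly over $z_v$, and let $\A_J:=\prod_{v\in J}\A_v$. A positive PMF $P$ is \emph{nested} if there are positive functions $f_S$, one for each reachable $S$, such that $f_V=DP$, $f_\emptyset=1$, and:
\begin{enumerate}[(N1)]
\item $f_S$ depends only on $z_{\bar S}$;
\item $f_S=\prod_Cf_C$, where $C$ ranges over the components of $S$;
\item $\A_hf_S=f_{S\setminus\{h\}}$ for each sink $h$ of $S$.
\end{enumerate}
This is the recursive form of the nested Markov property \cite{evans,rers}, with rescaled kernels. For a BN with latent variables $Y$, the functions
\begin{equation}\label{eq:f0}
f^0_S(z):=\E_Y\prod_{v\in S}d_v\,P(z_v|z_{\pa(v)},Y)
\end{equation}
satisfy (N1)--(N3) for \emph{all} $S\subseteq V$, because distinct components involve distinct roots and CPTs sum to one. Hence positive margins are nested.

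The $f_S$ are determined by $P$ through (N3) and Tian's formula \cite{tian}: for a component $C$ of a reachable $S$,
\begin{equation}\label{eq:tian}
f_C=\prod_{v\in C}\frac{f_{S\cap[v]}}{f_{S\cap[v-1]}}\,,\qquad\text{where}\quad f_{S\cap[v]}=\A_{S\setminus[v]}f_S\,.
\end{equation}
Indeed, the largest element of a set is a sink, which gives the second identity. By (N2), $f_{S\cap[v]}=\prod_{C'}f_{C'\cap[v]}$ over the components $C'$ of $S$. So each ratio equals $f_{C\cap[v]}/f_{C\cap[v-1]}$, and the product telescopes.

Say that $\G$, with its manifest state spaces, is \emph{full} if every positive PMF satisfying Eq.~\eqref{eq:emp} is nested. The next result explains why we concentrate on full graphs.

\begin{proposition}\label{prop:notfull}
If $\G$ is not full and the data are drawn independently from a positive $P_0\in\M$, the probability that they are compatible with $\G$ tends to zero as $N\to\infty$.
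\end{proposition}
\begin{proof}
Fix a route from $V$ to each reachable $S$. Then (N3) and Eq.~\eqref{eq:tian} define $f_S$ as a positive rational function of $P$, and $P$ is nested if and only if these functions satisfy (N1)--(N3). These are rational identities in the free CPT entries $\theta$ of Eq.~\eqref{eq:emp}, and one of them fails somewhere. So some non-zero polynomial $\pi(\theta)$ vanishes at all nested PMFs of that form.

Let $\theta_0$ and $\hat\theta$ be the parameters of $P_0$ and $\hat P$. The vector $\sqrt N(\hat\theta-\theta_0)$ converges in law to a non-degenerate Gaussian vector $X$. If $\pi_k$ is the non-zero homogeneous part of $\pi(\theta_0+\cdot)$ of lowest degree $k$, then $N^{k/2}\pi(\hat\theta)$ converges in law to $\pi_k(X)$, which is almost surely non-zero. With probability tending to one, therefore, all states are observed and $\hat P$ is not nested.
\end{proof}

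\section{Lower Bound}\label{sec:lower}
The \emph{chain} in Fig.~\ref{fig:chain} has roots $Y_1,\ldots,Y_{n-1}$ and arcs $Y_i\to Z_i$, $Y_i\to Z_{i+1}$ and $Z_i\to Z_{i+1}$. We give $Z_1$ and $Z_n$ a common number $r\geq2$ of states, and let the other manifest variables be Boolean. Thus $D=2^{n-2}r^2$.

\begin{figure}[htp!]
\centering
\begin{tikzpicture}[>=stealth,scale=0.9]
\foreach \i in {1,...,5} \node (z\i) at (2*\i,0) {$Z_\i$};
\foreach \i/\j in {1/2,2/3,3/4,4/5}{
\node (y\i) at (2*\i+1,1.2) {$Y_\i$};
\draw[->] (y\i) -- (z\i); \draw[->] (y\i) -- (z\j); \draw[->] (z\i) -- (z\j);}
\end{tikzpicture}
\caption{The chain with $n=5$. The variables in the top row are latent.}\label{fig:chain}
\end{figure}

The reachable sets are the sets $[i]$, each connected with the single sink $i$, and the empty set. Hence every positive PMF is nested and the chain is full. Moreover $W_v=[v-1]$, so that $\hat P=\tilde P$ and
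\begin{equation}\label{eq:kl}
\lambda^*-l(Q)=N\,\mathrm{KL}(\tilde P\,\|\,Q)\,.
\end{equation}

For a matrix $X$ with singular values $s_1\geq s_2\geq\cdots$ and an integer $k\geq1$, let $\Psi_k(X):=(\sum_js_j^{2/k})^{k/2}$. In particular, $\Psi_1$ is the Frobenius norm. We use two standard facts \cite{bhatia}:
\begin{equation}\label{eq:schatten}
\Psi_{k+k'}(XX')\leq\Psi_k(X)\,\Psi_{k'}(X')\,,\qquad\Psi_k(X)\leq2^{k/2}\max\{\Psi_k(X_0),\Psi_k(X_1)\}\,,
\end{equation}
where in the second $X$ consists of two blocks $X_0,X_1$, stacked or side by side. The first is H\"older's inequality for Schatten quasi-norms. The second follows from Rotfel'd's inequality $\mathrm{tr}(M_0+M_1)^{1/k}\leq\mathrm{tr}\,M_0^{1/k}+\mathrm{tr}\,M_1^{1/k}$ for positive semidefinite matrices. The resulting decay of singular values in long products is familiar from deep linear networks \cite{dks}. Here each intermediate node supplies one factor, of norm at most one however many states its latent parents have.

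Let $h:=\lfloor n/2\rfloor$. We regard a function on $\Omega$ as a matrix with rows $(z_1,\ldots,z_h)$ and columns $(z_{h+1},\ldots,z_n)$, and write $\|\cdot\|_1$ for the sum of the absolute values of its entries.

\begin{lemma}\label{lem:rank}
On the chain, for each $Q\in\M$ and each real $\kappa>0$, there is a matrix $X$ of rank at most $\kappa$ with
\[
\|Q-X\|_1\leq2^{n^2/8+n}\,\kappa^{-(n-3)/2}\,.
\]
\end{lemma}
\begin{proof}
Fix a BN with margin $Q$. Put $a(z_1):=\E\,P(z_1|Y_1)$ and $b(z_n|z_{n-1}):=\E\,P(z_n|z_{n-1},Y_{n-1})$. For $2\leq i\leq n-2$, let $p_i(z_{\leq i}|y_i)$ be the product of the CPTs of $Z_1,\ldots,Z_i$, and $q_i(z_{>i}|z_i,y_i)$ the product of those of $Z_{i+1},\ldots,Z_n$, both in expectation over the roots other than $Y_i$. They are PMFs in their first arguments, with $p_i\leq a$ and $q_i\leq b$. For $t\in\{0,1\}$ define
\[
L_i^t[z_{<i},y_i]:=\sqrt{\frac{P(y_i)}{a(z_1)}}\;p_i(z_{<i},t|y_i)\,,\qquad
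R_i^t[y_i,z_{>i}]:=\sqrt{\frac{P(y_i)}{b(z_n|z_{n-1})}}\;q_i(z_{>i}|t,y_i)\,.
\]
Here and below, entries with a zero denominator are set to zero. As $p_i^2/a\leq p_i$ and $q_i^2/b\leq q_i$, we have $\Psi_1(L_2^t)\leq1$ and $\Psi_1(R_{n-2}^t)\leq1$. For $3\leq i\leq n-2$, the matrix
\[
G_i^{s,t}[y_{i-1},y_i]:=\sqrt{P(y_{i-1})P(y_i)}\;P(Z_i=t|Z_{i-1}=s,y_{i-1},y_i)
\]
also has $\Psi_1\leq1$. Now $L_i^t$ consists of the two blocks $L_{i-1}^sG_i^{s,t}$, and $R_{i-1}^s$ of the two blocks $G_i^{s,t}R_i^t$. By Eq.~\eqref{eq:schatten} and induction on $k$, both $\Psi_k(L_{k+1}^t)$ and $\Psi_k(R_{n-1-k}^t)$ are at most $2^{k(k+1)/4}$.

The matrix $M:=Q/\sqrt{ab}$ consists of the two blocks $L_h^tR_h^t$. The numbers $k=h-1$ and $k'=n-1-h$ sum to $n-2$ and differ by at most one. Therefore $\Psi:=\Psi_{n-2}(M)$ satisfies
\[
\log_2\Psi\leq\frac{n-2}2+\frac{k(k+1)+k'(k'+1)}4\leq\frac{n^2+2n}8\,.
\]
Put $p:=2/(n-2)$. For $j>\kappa$, the singular values of $M$ obey $s_j^p\leq\Psi^p/\kappa$, whence
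\[
\sum_{j>\kappa}s_j^2\leq(\Psi^p/\kappa)^{(2-p)/p}\,\Psi^p=\Psi^2\kappa^{-(n-3)}\,.
\]
Keep the first $\lfloor\kappa\rfloor$ terms of the singular value decomposition of $M$, and multiply the rows by $\sqrt a$ and the columns by $\sqrt b$ to get $X$. Since $\sum_zab=2^{n-2}$, the Cauchy--Schwarz inequality gives the claim.
\end{proof}

A simple consequence illustrates the obstruction. Fix $z_2,\ldots,z_{n-1}$. By the proof above, the remaining $r\times r$ table of $Q$ is a product of $n$ matrices with $\Psi_1\leq1$: namely $\mathrm{diag}(\sqrt a)$, one $L_2^t$, $n-4$ matrices $G_i^{s,t}$, a block of one $R_{n-2}^t$, and $\mathrm{diag}(\sqrt b)$. Its singular values thus obey $\sum_js_j^{2/n}\leq1$. The non-zero singular values of an integer matrix have product at least one. By the inequality of arithmetic and geometric means, each such table of \emph{counts} in a compatible dataset has rank at most $N^{2/n}$. With $n=10$ and $r=100$ there are $2.56$ million states, but one non-singular table makes any dataset of fewer than $10^{10}$ records incompatible.

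To reach the sharp exponent, we show that sampling noise is far from all matrices of low rank. We do so by counting sign patterns, as in \cite{afr}.

\begin{lemma}\label{lem:signs}
For each $\eta>0$ there is a constant $K_\eta$ such that, for every chain, some set $\Sigma\subseteq\{\pm1\}^\Omega$ of size at most $e^{\eta D}$ has the following property. For all $P_0,Q\in\M$ and $\Delta\in\mathbb{R}^\Omega$,
\[
\|P_0+\Delta-Q\|_1\geq\frac12\Big(\|\Delta\|_1-\max_{\sigma\in\Sigma}\langle\sigma,\Delta\rangle\Big)-\tau\,,\qquad\tau:=K_\eta^n\,2^{n^2/8}D^{-(n-3)/4}\,.
\]
\end{lemma}
\begin{proof}
Choose $\zeta\in(0,1)$ with $(8e/\zeta)^\zeta\leq e^\eta$, and let $\kappa:=\zeta\sqrt D/6$. Let $\Sigma$ consist of the sign patterns of the matrices of rank at most $2\lfloor\kappa\rfloor$, zero counting as positive. If $\kappa<1$, there is one pattern. Otherwise, as the numbers of rows and columns sum to at most $3\sqrt D$, the entries are $D$ quadratic polynomials in $m\leq\zeta D$ variables. Adding a small positive constant to these polynomials realises each of the finitely many patterns without zeros. Warren's theorem \cite{warren} says that $D\geq m$ quadratic polynomials in $m$ variables have at most $(8eD/m)^m$ such patterns. Hence $|\Sigma|\leq(8e/\zeta)^{\zeta D}\leq e^{\eta D}$.

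By Lem.~\ref{lem:rank}, for a suitable $K_\eta$, the matrix $Q-P_0$ is within $\tau$ of some $X$ of rank at most $2\lfloor\kappa\rfloor$. If $\sigma$ is the pattern of $X$, then $|\Delta-X|\geq(|\Delta|-\sigma\Delta)/2$ entrywise. Summing over the entries completes the proof.
\end{proof}

\begin{theorem}\label{th:lower}
For each $\gamma\in(0,1]$ there is $c>0$ such that the following hold for every chain and every $P_0\in\M$ with $P_0\geq\gamma/D$.
\begin{enumerate}[(i)]
\item Draw $N$ independent observations from $P_0$, where
\[
2D/\gamma\leq N\leq c^n\,2^{-n^2/4}\,D^{(n-1)/2}\,.
\]
With probability at least $1-2e^{-\gamma D/512}$, all $Q\in\M$ satisfy $l(Q)\leq\lambda^*-\gamma D/1024$.
\item If $\rho:=c^{-n}\,2^{n^2/8}D^{-(n-3)/4}\leq1$, there is a nested $P\notin\M$ with $\|\log(P/P_0)\|_\infty\leq\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Sigma$ and $\tau$ from Lem.~\ref{lem:signs} with $\eta=\gamma/512$.

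For (i), let $\Delta:=\tilde P-P_0$ and $\mu:=\sqrt{\gamma D/(8N)}$. Each count is binomial, with variance $\nu\geq N\gamma/(2D)\geq1$ and fourth central moment at most $3\nu^2+\nu\leq4\nu^2$. By H\"older's inequality, its mean absolute deviation is at least $\sqrt\nu/2$. Thus $\E\|\Delta\|_1\geq\mu$. Changing one observation changes $\|\Delta\|_1$ and each $\langle\sigma,\Delta\rangle$ by at most $2/N$. By the bounded differences inequality \cite{blm}, each of the events
\[
\|\Delta\|_1<3\mu/4\,,\qquad\langle\sigma,\Delta\rangle>\mu/4\quad(\sigma\in\Sigma)
\]
has probability at most $e^{-N\mu^2/32}=e^{-\gamma D/256}$. So none occurs, with the stated probability. For $c$ small enough, the upper bound on $N$ implies $\tau\leq\mu/8$. Lem.~\ref{lem:signs} then gives $\|\tilde P-Q\|_1\geq\mu/8$ for all $Q\in\M$. By Eq.~\eqref{eq:kl} and Pinsker's inequality, $\lambda^*-l(Q)\geq N\mu^2/128=\gamma D/1024$.

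For (ii), split $\Omega$ into pairs, and let $\chi\in\{\pm1\}^\Omega$ take opposite signs on each pair, uniformly and independently across pairs. By Hoeffding's inequality, $\langle\sigma,\chi\rangle>D/2$ has probability at most $e^{-D/16}$. We can therefore fix $\chi$ with $\langle\sigma,\chi\rangle\leq D/2$ for all $\sigma\in\Sigma$. The PMF $P:=P_0+\gamma\rho\chi/(2D)$ satisfies $|P/P_0-1|\leq\rho/2$. It is positive, hence nested, and $|\log(P/P_0)|\leq\rho$. By Lem.~\ref{lem:signs}, its distance from $\M$ is at least $\gamma\rho/8-\tau$, which is positive for $c$ small enough.
\end{proof}

The deficit in (i) has the largest possible order. Bounding the divergence in Eq.~\eqref{eq:kl} by the $\chi^2$ divergence gives $\E[\lambda^*-l(P_0)]\leq D-1$.

\section{Matching Upper Bound}\label{sec:upper}
We return to an arbitrary graph. For $\beta\in(0,1]$, call a BN \emph{$\beta$-regular} if the entries of the CPT of each $Z_v$ lie between $\beta/d_v$ and $1/(\beta d_v)$. Every BN with positive internal CPTs is $\beta$-regular for some $\beta$. The functions in Eq.~\eqref{eq:f0} then take values in $[\beta^n,\beta^{-n}]$. Put $\Lambda:=(2/\beta)^{n^2}$. The constants hidden in $\Lambda^{O(1)}$ are absolute.

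To avoid losing a factor $\log D$, we use the following norm. A \emph{slice} is a subset of $\Omega$ obtained by fixing some of the variables, possibly all. Let $\|\varphi\|$ be the largest Euclidean norm of the restriction of $\varphi$ to a slice with at most $\sqrt D$ elements. This norm is monotone in $|\varphi|$, and
\[
\|\varphi\|_\infty\leq\|\varphi\|\leq D^{1/4}\|\varphi\|_\infty\,,\qquad\|\varphi\psi\|\leq\|\varphi\|_\infty\|\psi\|\,,\qquad\|\A_v\varphi\|\leq\|\varphi\|\,.
\]
The last inequality holds because $\A_v$ either projects orthogonally within a slice or averages parallel slices. If $\beta^n\leq g\leq\beta^{-n}$ and $\|u\|\leq1$, then
\begin{equation}\label{eq:avg}
u':=\log\frac{\A_J(ge^u)}{\A_Jg}\qquad\text{satisfies}\qquad\|u'\|\leq4\beta^{-2n}\|u\|\,,
\end{equation}
because $|u'|\leq1$, and so $|u'|\leq2|e^{u'}-1|\leq2\beta^{-2n}\A_J|e^u-1|\leq4\beta^{-2n}\A_J|u|$.

We need a known form of Kashin's representation \cite{kashin}, whose short proof we include.

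\begin{lemma}\label{lem:kashin}
For each $m\geq1$ there is an $m\times100m$ matrix $k$ of signs such that every $\varphi\in\mathbb{R}^m$ can be written as $\varphi(i)=\E\,k(i,\xi)\psi(\xi)$, where $\xi$ is a uniform column index and $\|\psi\|_\infty\leq2\|\varphi\|_2$.
\end{lemma}
\begin{proof}
Draw the signs independently, and let $h(x):=\E_\xi|\sum_ix_ik(i,\xi)|$. For a unit vector $x$, the mean of $h(x)$ is at least $1/\sqrt2$ by Khintchine's inequality \cite{szarek}. By symmetrisation and contraction \cite[Ch.~11]{blm}, the supremum of $\E h(x)-h(x)$ over unit vectors has mean at most $2\sqrt{m/(100m)}=1/5$. So for some $k$ we have $h(x)\geq\|x\|_2/2$ for all $x$. The vectors representable with $\|\psi\|_\infty\leq1$ form a compact convex set with support function $h$, which therefore contains the ball of radius $1/2$.
\end{proof}

The next lemma makes a connected set produce a prescribed interaction. The idea of multiplying perturbations of the CPTs over a connected set, with a child supplying the dependence on each non-sink, comes from Evans \cite{evans}. We need the interaction to be exact, and of optimal size.

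\begin{lemma}\label{lem:tree}
Let $C\neq\emptyset$ be connected. Let $w$ be a function of $z_{\bar C}$ with $\A_vw=0$ for all $v\in C$ and $\|w\|\leq40^{-n^2}D^{-(n-4)/4}$. There are independent finite random variables, each assigned to a confounded pair in $C$, and for each $v\in C$ a function $g_v$ of $z_v$, $z_{\pa(v)}$ and the variables assigned to pairs containing $v$, such that:
\begin{enumerate}[(a)]
\item $g_v\geq-1$ and $\A_vg_v=0$;
\item $\E\prod_{v\in C}g_v=w$;
\item $\E\prod_{v\in S}g_v=0$ whenever $\emptyset\neq S\subsetneq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $C=\{v\}$, take $g_v=w$. Otherwise, take a spanning tree of confounded pairs on $C$, and attach each node of $\bar C\setminus C$ to one of its children in $C$. This gives a tree $T$, in which we choose a \emph{centre} $o\in C$. If $T$ has two nodes, choose either. If not, take a centroid for the weights $\log d_v$, that is, a node whose removal leaves subtrees of at most half the total weight; if it has degree one, take its neighbour instead.

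Hang $T$ from $o$. The other nodes are \emph{leaves} if they have degree one, and \emph{relays} otherwise. There are at most $n-3$ relays, all in $C$. A relay and the nodes below it have at most $\sqrt D$ joint states.

Each $v\neq o$ has a \emph{signal} $\xi_v$. For $v\notin C$ this is just $z_v$. For $v\in C$ it is a new uniform random variable, assigned to the edge above $v$. The \emph{input} $I_v$ of $v\in C$ consists of $z_v$ and the signals of its lower neighbours. We treat the nodes of $C\setminus\{o\}$ one at a time, maintaining an identity
\begin{equation}\label{eq:inv}
w=\E\Big[\psi\prod_{v\text{ treated}}k_v(I_v,\xi_v)\Big]\,.
\end{equation}
Initially $\psi=w$, and treating $v$ replaces the arguments $I_v$ of $\psi$ by $\xi_v$.
\begin{enumerate}[(i)]
\item First treat the leaves in $C$. Give $\xi_v$ the states of $Z_v$ and put $k_v:=d_v\one[z_v=\xi_v]$. This only renames an argument of $\psi$.
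\item Then treat the relays from the bottom up. Take $k_v$ from Lem.~\ref{lem:kashin}, with one row for each value of $I_v$, and apply that lemma to $\psi$ for each value of its other arguments.
\end{enumerate}
At the first relay, the lemma is applied to slices of $w$ with at most $\sqrt D$ elements, so that afterwards $\|\psi\|_\infty\leq2\|w\|$. The input of each further relay takes at most $100^n\sqrt D$ values, so treating it multiplies $\|\psi\|_\infty$ by at most $2\cdot10^nD^{1/4}$. In the end $\psi$ is a function $k_o$ of $I_o$, and
\[
\|k_o\|_\infty\leq2\,(2\cdot10^nD^{1/4})^{n-4}\,\|w\|\leq2^{-n^2}\,.
\]

We now make four changes that preserve Eq.~\eqref{eq:inv}. First, replace each $k_v$ by $k_v-\A_vk_v$. As $k_v$ is the only factor involving $z_v$, this applies $\prod_{v\in C}(1-\A_v)$ to $w$ and leaves it unchanged. The factor of a leaf is now $d_v\one[z_v=\xi_v]-1$, which is at least $-1$ and has mean zero in $\xi_v$. Second, for each such leaf, we may therefore subtract from the factor of its upper neighbour its mean in $\xi_v$. Third, to each remaining edge of $T$ within $C$, assign an independent uniform sign, and multiply the factors at both ends by it. So far, the supremum of each non-leaf factor has grown by a factor of at most $2^n$. Fourth, divide the factor of each relay by $2^n$, and compensate in the factor of $o$.

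Call the resulting factors $g_v$. They satisfy (b). They satisfy (a), since the non-leaf factors are now bounded by one in absolute value. For (c), some edge of $T$ within $C$ has exactly one end in $S$, and the factor at that end has mean zero in a variable assigned to this edge.
\end{proof}

\begin{proposition}\label{prop:ball}
There is an absolute constant $K$ with the following property. Let $P_0$ be the margin of a $\beta$-regular BN on $\G$, and let $P$ be nested. If
\[
\|\log(P/P_0)\|\leq\Lambda^{-K}D^{-(n-4)/4}\,,
\]
then $P\in\M$. In particular, this holds if $\|\log(P/P_0)\|_\infty\leq\Lambda^{-K}D^{-(n-3)/4}$.
\end{proposition}
\begin{proof}
Let $\varepsilon:=\|\log(P/P_0)\|$. Let $f_S$ be the functions associated with $P$, and $f_S^0$ those in Eq.~\eqref{eq:f0}. We take $K$ large enough for the smallness conditions below.

\emph{Step 1: comparing the kernels.} Put $u_S:=\log(f_S/f_S^0)$. While $\|u_S\|\leq1$, Eqs.~\eqref{eq:tian} and~\eqref{eq:avg} show that deleting a sink or passing to a component multiplies this norm by at most $8n\beta^{-2n}$. Every reachable set is reached within $n$ steps. Hence $\|u_S\|\leq(8n\beta^{-2n})^n\varepsilon\leq1$ and
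\[
\|f_S-f_S^0\|\leq\varepsilon_0:=2\beta^{-n}(8n\beta^{-2n})^n\varepsilon\,.
\]

\emph{Step 2: expanding $P$ around $P_0$.} We use a polymer expansion in the sense of \cite{gk}. A non-empty connected reachable set is called \emph{intrinsic}. Suppose that for each intrinsic $C$ we have a function $w_C$ of $z_{\bar C}$ such that $\A_hw_C=0$ for all sinks $h$ of $C$. Define
\begin{equation}\label{eq:polymer}
F_S:=\sum_{\mathcal F}f^0_{S\setminus\bigcup\mathcal F}\prod_{C\in\mathcal F}w_C\,,
\end{equation}
where $\mathcal F$ ranges over the families, possibly empty, of pairwise disjoint intrinsic subsets of $S$. The $F_S$ satisfy (N1). They satisfy (N2) because each $C\in\mathcal F$ lies in one component of $S$. For (N3), note that if $h$ is a sink of $S$, only one factor in each term involves $z_h$. Thus $\A_h$ annihilates the terms with $h\in\bigcup\mathcal F$, and turns the others into the terms of $F_{S\setminus\{h\}}$.

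We choose the $w_C$ by increasing size, so that $F_S=f_S$ for every reachable $S$. Given those of smaller size, let $F_C^-$ be Eq.~\eqref{eq:polymer} for $S=C$ computed with $w_C=0$, and set $w_C:=f_C-F_C^-$. This choice is admissible, since $\A_hw_C=f_{C\setminus\{h\}}-F_{C\setminus\{h\}}=0$ for each sink $h$. It gives $F_C=f_C$, and for disconnected sets the equality follows from (N2).

Let $\varepsilon_j:=(2^{n+2}\beta^{-n})^j\varepsilon_0$. We have $\varepsilon_n\leq\Lambda^{O(1)}\varepsilon\leq2^{-n}$. By induction on $j=|C|$,
\[
\|w_C\|\leq\varepsilon_0+\beta^{-n}\big((1+\varepsilon_{j-1})^{2^n}-1\big)\leq\varepsilon_0+2^{n+1}\beta^{-n}\varepsilon_{j-1}\leq\varepsilon_j\,.
\]

\emph{Step 3: handling the non-sinks.} Split the states of each $Z_u$ into two parts whose sizes differ by at most one. Given $C$, let $H$ select a part $H_u$ for each non-sink $u$ of $C$. For each such $u$ in turn, replace the values of $w_C$ at $z_u\notin H_u$ by the common value that makes the sum over $z_u$ zero. This operation is linear and acts on one coordinate, so it preserves zero means in the others. It maps $\varphi$ to a function bounded by $|\varphi|+3\A_u|\varphi|$. The resulting $w_{C,H}$ therefore has $\A_vw_{C,H}=0$ for all $v\in C$ and $\|w_{C,H}\|\leq4^n\varepsilon_n$. Moreover,
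\begin{equation}\label{eq:split}
w_C=\sum_Hw_{C,H}\prod_u\one[z_u\in H_u]\,.
\end{equation}

\emph{Step 4: building the BN.} Let $\alpha:=\beta4^{-n}$. As $\|\alpha^{-|C|}w_{C,H}\|\leq\Lambda^{O(1)}\varepsilon$, Lem.~\ref{lem:tree} applies to $\alpha^{-|C|}w_{C,H}$. Apply it with independent variables for the different pairs $(C,H)$, obtaining functions $g_v^{C,H}$. For each non-sink $u$ of $C$, multiply the function of one child of $u$ in $C$ by $\one[z_u\in H_u]$. This preserves (a) and (c).

Append each new random variable, as an independent component, to a root shared by its confounded pair. Replace the CPT of $Z_v$ by
\[
P(z_v|z_{\pa(v)},y)+\frac\alpha{d_v}\sum_{(C,H):\,v\in C}g_v^{C,H}\,.
\]
This is a CPT by (a), since there are at most $4^n$ pairs. Multiply these CPTs, expand, and take the expectation over the roots. By (c) and independence, a term survives only if each pair $(C,H)$ is used by all the nodes of $C$ or by none. By (b) and Eq.~\eqref{eq:split}, the surviving terms sum to $F_V/D=f_V/D=P$.
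\end{proof}

By Thm.~\ref{th:lower}(ii), the radius $D^{-(n-3)/4}$ is optimal up to a factor depending only on $n$ and $\beta$. Note also that the enlarged latent state spaces do not depend on $P$, so a single enlargement serves for all the datasets below.

\begin{theorem}\label{th:upper}
There is an absolute constant $K'$ with the following property. Let $\G$ be full, let $\delta\in(0,1)$, and draw
\[
N\geq(2/\beta)^{K'n^2}\Big(D^{(n-1)/2}+D^{(n-2)/2}\log\frac1\delta\Big)
\]
independent observations from a $\beta$-regular BN on $\G$. They are compatible with $\G$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $P_0$ be the margin, $\varphi:=\tilde P/P_0-1$ and $b:=D\beta^{-n}$. Put
\[
t:=\frac{\beta^{2n}}{32n}\,\Lambda^{-K}D^{-(n-4)/4}\leq\frac14\,.
\]
For a Euclidean unit vector $x$, the number $\langle x,\varphi\rangle$ is a centred average of $N$ independent copies of $x(Z)/P_0(Z)$. This variable has absolute value and second moment at most $b$. Bernstein's inequality \cite{blm} gives $\Pr(\langle x,\varphi\rangle>t)\leq e^{-Nt^2/(4b)}$.

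There are at most $2^nD\leq e^{2\sqrt D}$ slices. For a slice with at most $\sqrt D$ elements, the unit sphere has a $\frac12$-net of size at most $5^{\sqrt D}$. Hence $\|\varphi\|\leq2t$, except with probability $\exp(4\sqrt D-Nt^2/(4b))$. This is at most $\delta$ when $K'$ is large enough.

On this event every state is observed and $\|\log(\tilde P/P_0)\|\leq4t\leq1$. Since $P_0$ satisfies Eq.~\eqref{eq:emp}, $\log(\hat P/P_0)$ is a signed sum of $2n$ logarithms of ratios of a marginal of $\tilde P$ to the same marginal of $P_0$. Eq.~\eqref{eq:avg} with $g=DP_0$ yields
\[
\|\log(\hat P/P_0)\|\leq32n\beta^{-2n}t=\Lambda^{-K}D^{-(n-4)/4}\,.
\]
As $\G$ is full, $\hat P$ is nested, and Prop.~\ref{prop:ball} gives $\hat P\in\M$.
\end{proof}

Define the \emph{threshold} of a BN as the least $N_0$ such that, for every $N\geq N_0$, a sample of size $N$ from it is compatible with its graph with probability at least $1/2$.

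\begin{corollary}
Fix $\beta\in(0,1]$, and consider the $\beta$-regular BNs on full graphs with $n$ manifest variables.
\begin{enumerate}[(i)]
\item For fixed $n\geq4$, the largest threshold among those with at most $D$ joint manifest states is $\Theta(D^{(n-1)/2})$ as $D\to\infty$. On the chain, every $\beta$-regular BN has a threshold of this order.
\item The largest threshold among those with Boolean manifest variables lies between $2^{n^2/4-O(n)}$ and $2^{O(n^2)}$ as $n\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Thm.~\ref{th:upper}. For the lower bound in (i), apply Thm.~\ref{th:lower}(i) with $\gamma=\beta^n$ and the largest $r$ such that $2^{n-2}r^2\leq D$. For (ii), apply it with $r=2$ and uniform CPTs, so that $\gamma=1$.
\end{proof}

\section{Conclusions}\label{sec:conc}
We have determined the worst-case order of the sample size at which the bound of \cite{za} becomes attainable under a correct, regular model. Attaining $\lambda^*$ always proves optimality. Below the threshold, however, a deficit proportional to $D$ need not indicate a local maximum or a wrong graph, and adding latent states will not remove it. Nor can further equality constraints improve the bound on the chain: by Prop.~\ref{prop:ball}, its margins contain an open subset of the simplex, so there are none. A better certificate must use inequalities, such as those on singular values in Sect.~\ref{sec:lower}.

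Our constants are not optimised. The leading constant in the Boolean exponent remains open, as does the exponent of $D$ for a given graph other than the chain.

\end{document}
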